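# On the Convergence Radius of the Levenberg-Marquardt Method under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan [6] proved that the Levenberg-Marquardt method with $\mu_k=\|F(x_k)\|^\delta$, $\delta\in[1,2]$, converges quadratically under a local error bound if the starting point $x_0$ is close enough to the solution set $X^*$. We determine how close it has to be in the worst case. Let $\mu_k=\alpha\|F(x_k)\|^\delta$. Let $L$ be a Lipschitz constant of the Jacobian and $c$ an error bound constant, both valid on a ball of explicit size around $x_0$. If $\alpha\ge 2c^2(L/(2c^2))^\delta$, which for $\delta=1$ means $\alpha\ge L$, then the iterates converge Q-quadratically whenever $\operatorname{dist}(x_0,X^*)<2c/L$. No choice of parameters guarantees a larger radius. For smaller $\alpha$ we give a radius that is optimal up to a bounded factor, and we find the exact asymptotics of the optimal radius as $\alpha\to0$. These radii do not depend on the norm or the rank of the Jacobian. We also find, to leading order for large initial residuals, the worst-case number of iterations before the quadratic phase. It is doubly logarithmic for $\delta<2$ and almost logarithmic for $\delta=2$.

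*AMS Subject Classifications:* 65H10, 65K05, 90C30.

*Keywords:* Nonlinear equations, Levenberg-Marquardt method, error bound, convergence radius, quadratic convergence.

## 1. Introduction

Let $F:R^n\to R^m$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. All norms are 2-norms, and $N(x,b)$ is the closed ball with center $x$ and radius $b$. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg-Marquardt method [9, 10] is

$$x_{k+1}=x_k+d_k,\qquad d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TF_k. \tag{1.2}$$

We put $d_k=0$ if $F_k=0$.

Suppose that, near a solution, $J$ is Lipschitz continuous with constant $L$ and the error bound

$$\|F(x)\|\ge c\operatorname{dist}(x,X^*) \tag{1.3}$$

holds. Yamashita and Fukushima [16] showed that the distance to $X^*$ then tends to zero quadratically for $\mu_k=\|F_k\|^2$, even if $J$ is singular. Fan and Yuan [6, Theorem 2.2] obtained Q-quadratic convergence of the iterates for $\mu_k=\|F_k\|^\delta$ and all $\delta\in[1,2]$. Later work covers constraints and inexact steps [2], majorization rules for $\mu_k$ [11], and Hölder error bounds [1, 14]. A survey is given in [7].

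These theorems require $x_0$ to be sufficiently close to $X^*$, and the neighborhood supplied by the proof can be very small. If $L_2$ is a Lipschitz constant of $F$ itself, the radius used in [6] is at most $c^{2/\delta}/(2L_2)$. The explicit radius in [14] also tends to zero as $L_2\to\infty$. Thus a single heavily weighted linear equation makes these guarantees arbitrarily weak.

More is known for other methods. For Newton's method at a nonsingular solution, the optimal radius is $2\sigma/(3L)$, where $\sigma$ is the smallest singular value of the Jacobian there [13, 15]. Prox-linear methods, whose subproblems involve the unsquared norm $\|F_k+J_kd\|$, converge quadratically within a distance of order $c/L$; see [3, 5, 12]. Davis, Drusvyatskiy, MacPhee and Paquette [4] observed, for general sharp weakly convex functions, that there are no stationary points with $0<\operatorname{dist}(x,X^*)<2c/L$. They proved linear convergence of subgradient methods in a smaller region. To our knowledge, the optimal radius for (1.2) has not been determined.

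In this paper we take $\mu_k=\alpha\|F_k\|^\delta$ with $\alpha>0$ and $\delta\in[1,2]$, so that $\alpha=1$ is the method of [6]. The results are expressed in the following scale-invariant numbers.

**Definition 1.1:** *The scaled parameter, initial distance and initial residual are*

$$a=\frac{\alpha}{2c^2}\Big(\frac{2c^2}{L}\Big)^{\delta},\qquad \theta=\frac{L}{2c}\operatorname{dist}(x_0,X^*),\qquad \kappa=\frac{L}{2c^2}\|F(x_0)\|.$$

*We also put $\omega=\min\{1,\ a^{1/(3-\delta)}\}$.*

Our main theorem says that, if $L$ and $c$ are valid on a ball of explicit size, the iterates converge Q-quadratically whenever

$$\operatorname{dist}(x_0,X^*)<\frac{2c}{L}\,\omega. \tag{1.4}$$

For $a\ge1$ this is the whole region $\operatorname{dist}(x_0,X^*)<2c/L$, and it is optimal. For $a<1$ the radius in (1.4) is optimal up to a bounded factor. In that range we find the exact constant only in the limit $a\to0$.

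We also count the iterations that precede the quadratic phase. For fixed $a$, $\delta$ and $0<\theta<\omega$, their worst-case number has the leading term

$$\tau_\delta(\kappa)=\frac{\log\log\kappa}{\log(2/\delta)}\quad(\delta<2),\qquad \tau_2(\kappa)=\frac{2\log\kappa}{\log\log\kappa} \tag{1.5}$$

for large $\kappa$. This makes precise the observation in [6] that $\delta=2$ is a slow choice when the residual is large.

Section 2 contains the convergence theorem and the iteration count. In Sect. 3 we show that, under global versions of the assumptions, the radius $2c/L$ is attained without knowledge of $L$ or $c$. The sharpness of the results is proved in Sect. 4.

## 2. Convergence in an Explicit Neighborhood

We work under two assumptions.

**Assumption 2.1:** *There are constants $L,c>0$ and $b\in(0,\infty]$ such that the following hold on $\Omega=N(x_0,b)$, where $\Omega=R^n$ if $b=\infty$.*

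*(a) $\|J(y)-J(x)\|\le L\|y-x\|$ for all $x,y\in\Omega$.*

*(b) The error bound (1.3) holds for all $x\in\Omega$ with $\operatorname{dist}(x,X^*)<2c/L$.*

**Assumption 2.2:** *$\mu_k=\alpha\|F_k\|^\delta$ for all $k$, with $\alpha>0$ and $\delta\in[1,2]$.*

Replacing $F(x)$ by $\frac{L}{2c^2}F(\frac{2c}{L}x)$ and $\mu_k$ by $\mu_k/c^2$ multiplies all iterates by $L/(2c)$. It leaves $a$, $\theta$ and $\kappa$ unchanged and gives $L=2$, $c=1$. We use this scaling in the lemmas and proofs, and state the theorems in the original units.

Write $f(x)=\|F(x)\|$, $\rho(x)=\operatorname{dist}(x,X^*)$, $f_k=f(x_k)$ and $\rho_k=\rho(x_k)$. After scaling, $\rho_0=\theta$, $f_0=\kappa$, and

$$\|F(y)-F(x)-J(x)(y-x)\|\le\|y-x\|^2\qquad(x,y\in\Omega), \tag{2.1}$$

$$f(x)\ge\rho(x)\qquad(x\in\Omega,\ \rho(x)<1), \tag{2.2}$$

$$\mu_k=2\lambda_k,\qquad\lambda_k=af_k^\delta. \tag{2.3}$$

For a point $x$ and a number $\lambda>0$ we use the notation

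$$d=-(J(x)^TJ(x)+2\lambda I)^{-1}J(x)^TF(x),\quad x^+=x+d,\quad e=F(x)+J(x)d,\quad E=\|e\|. \tag{2.4}$$

When $x=x_k$ and $\lambda=\lambda_k$, we write $e_k$ and $E_k$.

The first part of the next lemma is the computation behind Hanke's monotonicity result [8]. It shows that $x^+$ is no farther than $x$ from a solution when $E$ is large. The last part shows that a step which moves away from that solution must produce a small residual.

**Lemma 2.1:** *Let Assumption 2.1(a) hold, and let $x\in\Omega$, $z\in X^*\cap\Omega$ and $\|x-z\|\le D$. Then*

$$2\lambda\,d^T(x^+-z)\le E(D^2-E), \tag{2.5}$$

$$\|x^+-z\|^2+\|d\|^2\le\|x-z\|^2+\frac{E(D^2-E)}{\lambda}\le D^2+\frac{D^4}{4\lambda}. \tag{2.6}$$

*If also $x^+\in\Omega$, then*

$$f(x^+)\le E+\|d\|^2, \tag{2.7}$$

*and for every $\nu\in(0,\lambda]$,*

$$f(x^+)+\frac{\lambda}{\nu}\big(\|x^+-z\|^2-\|x-z\|^2\big)\le\frac{(D^2+\nu)^2}{4\nu}. \tag{2.8}$$

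*Proof:* Let $w=F(x)+J(x)(z-x)$. By (2.1), $\|w\|\le D^2$. Since $J(x)^Te=-2\lambda d$ and $J(x)(x^+-z)=e-w$, we have

$$2\lambda\,d^T(x^+-z)=e^Tw-E^2\le E(D^2-E).$$

This is (2.5). The identity

$$2d^T(x^+-z)=\|x^+-z\|^2+\|d\|^2-\|x-z\|^2$$

then gives (2.6), and (2.7) follows from (2.1).

Multiply the first inequality of (2.6) by $\lambda/\nu\ge1$ and add (2.7). The left side of (2.8) is then at most

$$E+\frac{E(D^2-E)}{\nu}=\frac{E(D^2+\nu-E)}{\nu}\le\frac{(D^2+\nu)^2}{4\nu}.\qquad\square$$

We shall divide the iteration into stages. A stage begins within distance $D$ of a solution and ends when the residual is at most a level $\ell<D$.

**Definition 2.1:** *A pair $(D,\ell)$ with $0<\ell<D<1$ is admissible with margin $\varepsilon>0$ if*

$$f(x^+)\le\ell\qquad\text{or}\qquad\|x^+-z\|^2\le\|x-z\|^2-\varepsilon/\lambda \tag{2.9}$$

*whenever $x,x^+\in\Omega$, $z\in X^*\cap\Omega$, $\|x-z\|\le D$ and $\lambda\ge a\ell^\delta$.*

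**Lemma 2.2:** *Let Assumption 2.1(a) hold. If $0<D<\omega$ and $\ell=3D/(4-D)$, then $(D,\ell)$ is admissible, with a margin that depends only on $D$.*

*Proof:* We have $\ell<D<\omega$, so $\ell^3\le a\ell^\delta$. Hence (2.8) applies with $\nu=\ell^3$. A direct calculation gives

$$\ell^2(2-\ell)-D^2=\frac{D^2(1-D)(8+11D-D^2)}{(4-D)^3}>0.$$

Thus $D^2+\ell^3<2\ell^2$, and $\varepsilon=\ell^4-(D^2+\ell^3)^2/4$ is positive. If $f(x^+)>\ell$, then (2.8) yields the second alternative in (2.9) with this $\varepsilon$. $\square$

**Lemma 2.3:** *Let Assumptions 2.1 and 2.2 hold, let $(D,\ell)$ be admissible with margin $\varepsilon$, and put*

$$s=\Big(D^2+\frac{D^4}{4a\ell^\delta}\Big)^{1/2}.$$

*Suppose that $z\in X^*$, $N(z,s)\subset\Omega$ and $\|x_p-z\|\le D$. Then there is a first index $q\ge p$ with $f_q\le\ell$. Moreover $\rho_q\le\ell$, the points $x_p,\dots,x_q$ lie in $N(z,s)$, and*

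$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\varepsilon/\lambda_k\qquad(p\le k<q-1). \tag{2.10}$$

*Proof:* If $f_p\le\ell$, then $q=p$, and $\rho_p\le\ell$ by (2.2).

Now suppose that $\|x_k-z\|\le D$ and $f_k>\ell$, so that $\lambda_k>a\ell^\delta$. For $\lambda\ge\lambda_k$, let $x^+(\lambda)$ be given by (2.4) with $x=x_k$. By (2.6) these points lie in $N(z,s)$, so each of them satisfies (2.9).

None of them has $\rho(x^+(\lambda))\in(D,1)$. Indeed, the second alternative in (2.9) gives $\rho(x^+(\lambda))\le D$. The first gives $\rho(x^+(\lambda))\le\ell$ whenever $\rho(x^+(\lambda))<1$, by (2.2). The function $\rho(x^+(\lambda))$ is continuous in $\lambda$ and tends to $\rho_k\le D$ as $\lambda\to\infty$. It is therefore at most $D$ on all of $[\lambda_k,\infty)$, and in particular $\rho_{k+1}\le D$.

If $f_{k+1}\le\ell$, then $\rho_{k+1}\le\ell$ by (2.2) and the stage ends. Otherwise the inequality in (2.10) holds, and the argument applies again to $x_{k+1}$. This cannot continue forever, because $af(x)^\delta$ is bounded on $N(z,D)$. $\square$

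**Theorem 2.1:** *Let Assumptions 2.1 and 2.2 hold, and suppose that*

$$\theta<\omega,\qquad b\ge\frac{40c}{L}\sqrt{\frac{\theta}{1-\theta}}. \tag{2.11}$$

*Then all iterates lie in $\Omega$, and $\operatorname{dist}(x_k,X^*)$ decreases strictly as long as it is positive. The sequence $\{x_k\}$ converges to some $\bar x\in X^*$, and there is a constant $Q$ such that*

$$\|x_{k+1}-\bar x\|\le Q\|x_k-\bar x\|^2\qquad\text{for all large }k.$$

*Proof:* We may assume $\theta>0$. Put

$$t_j=\Big(\frac34\Big)^j\frac{\theta}{1-\theta},\qquad D_j=\frac{t_j}{1+t_j}.$$

Then $D_0=\theta$, $D_{j+1}=3D_j/(4-D_j)$ and $D_j\le t_j$. In scaled units, (2.11) says $b\ge20\sqrt{t_0}$.

For a pair as in Lemma 2.2 we have $a\ell^\delta\ge\ell^3\ge(3D/4)^3$. The number $s$ of Lemma 2.3 therefore satisfies $s^2\le D^2+\frac{16}{27}D$, and hence

$$D+s\le2.3\sqrt D. \tag{2.12}$$

*The iterates stay in $\Omega$.* We construct indices $0=k_0\le k_1\le\cdots$ such that

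$$\rho_{k_j}\le D_j,\qquad\|x_{k_j}-x_0\|\le2.3\sum_{i<j}\sqrt{t_i}.$$

Given $k_j$, let $z_j$ be a solution nearest to $x_{k_j}$, and let $s_j$ be the number $s$ for the pair $(D_j,D_{j+1})$. Since $\sum_{i\ge0}\sqrt{t_i}<7.5\sqrt{t_0}$, (2.12) gives

$$N(z_j,s_j)\subset N(x_{k_j},2.3\sqrt{t_j})\subset N(x_0,17.5\sqrt{t_0})\subset\Omega.$$

Lemma 2.3 with $p=k_j$ provides $k_{j+1}=q$, and $f_{k_{j+1}}\le D_{j+1}$.

In particular $f_{k_j}\to0$. So either $k_j\to\infty$, or some $x_{k_j}$ is a solution and the sequence is constant from there on. In both cases all iterates lie in $N(x_0,17.5\sqrt{t_0})$. Consequently

$$N(x_k,2.3\sqrt{t_0})\subset\Omega\qquad\text{for all }k. \tag{2.13}$$

*The distance decreases.* Suppose that $0<\rho_k\le\theta$. Apply Lemma 2.3 with $p=k$, $D=\rho_k$, $\ell=3D/(4-D)$ and a solution $z$ nearest to $x_k$. This is allowed by (2.12) and (2.13). Since $f_k\ge\rho_k>\ell$, we have $q>k$. If $q=k+1$, then $\rho_{k+1}\le\ell<\rho_k$. Otherwise (2.10) gives $\rho_{k+1}<\rho_k$. By induction the distances decrease. By (2.13), every solution nearest to an iterate lies in $\Omega$.

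*The rate is quadratic.* As in [2], no singular value decomposition is needed. Let $f_k>0$. Since $\lambda_k\ge a\rho_k^\delta\ge a\rho_k^2$, (2.6) with $D=\rho_k$ gives

$$\|d_k\|\le c_1\rho_k,\qquad c_1=\sqrt{1+1/(4a)}. \tag{2.14}$$

Now let $z$ be a solution nearest to $x_{k+1}$, and put $D=(c_1+1)\rho_k$. Then $\|x_k-z\|\le D$. From (2.5), (2.2) and (2.7),

$$E_k(E_k-D^2)\le2\lambda_k\|d_k\|f_{k+1},\qquad f_{k+1}\le E_k+D^2.$$

If $E_k\le2D^2$, then $f_{k+1}\le3D^2$. Otherwise $f_{k+1}\le\frac32E_k$ and $\frac12E_k^2\le3\lambda_k\|d_k\|E_k$, so $f_{k+1}\le9\lambda_k\|d_k\|$. With $c_2=3(c_1+1)^2+9ac_1$, both cases give

$$\rho_{k+1}\le f_{k+1}\le c_2f_k\rho_k\le c_2f_k^2\qquad\text{whenever }f_k\le1. \tag{2.15}$$

Because $f_{k_j}\to0$, some $f_k$ is at most $1/(2c_2)$. From that index on, (2.15) shows that $f_k$ and $\rho_k$ are at least halved in each step. By (2.14), $\{x_k\}$ converges to some $\bar x\in X^*$, and $\|x_k-\bar x\|\le2c_1\rho_k$ for large $k$.

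Finally, let $L_2$ bound $\|J\|$ on $N(x_0,20\sqrt{t_0})$. Then $f_k\le L_2\rho_k$, and for large $k$,

$$\|x_{k+1}-\bar x\|\le2c_1c_2L_2\rho_k^2\le2c_1c_2L_2\|x_k-\bar x\|^2.\qquad\square$$

**Remark 2.1:** Theorem 2.1 contains Theorem 2.2 of [6]. If the Lipschitz condition and the error bound hold on $N(x^*,b_1)$ with $x^*\in X^*$, then Assumption 2.1 and (2.11) hold with $b=b_1/2$ for all $x_0$ near $x^*$.

**Remark 2.2:** The proofs remain valid if $X^*$ is replaced throughout, including in Assumption 2.1(b), by any nonempty closed set of solutions. Suppose that $J$ is $L$-Lipschitz on $R^n$, and that at a solution $x^*$ it has full column rank and smallest singular value $\sigma$. Then $\|F(x)\|\ge\frac\sigma2\|x-x^*\|$ for $\|x-x^*\|<\sigma/L$. Take the set $\{x^*\}$ and $c=\sigma/2$. It follows that the method with $\mu_k=\alpha\|F_k\|$, $\alpha\ge L$, converges Q-quadratically to $x^*$ whenever $\|x_0-x^*\|<\sigma/L$. This radius is $3/2$ times the optimal radius of Newton's method.

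The constant $Q$ above involves $L_2$, but the residual estimate (2.15) does not. We next bound the number of iterations needed before this estimate takes over.

**Theorem 2.2:** *Under the conditions of Theorem 2.1, there is an integer $K$, depending only on $a$, $\delta$, $\theta$ and $\kappa$, such that*

$$\|F_{K+j}\|\le\frac{2c^2}{L}\,2^{-2^j},\qquad j=0,1,2,\dots$$

*For fixed $a$, $\delta$ and $\theta$, we have $K\le(1+o(1))\,\tau_\delta(\kappa)$ as $\kappa\to\infty$, with $\tau_\delta$ given by (1.5).*

*Proof:* We keep the notation of the previous proof. Let $j^*\ge1$ be the first index with $D_{j^*}\le1/(2c_2)$. By (2.15), any $K\ge k_{j^*}$ has the stated property.

Suppose that $f_k\le M'$ for all $k\ge k'$. Let $\varepsilon_j$ be the margin of $(D_j,D_{j+1})$. Since $\|x_{k_j}-z_j\|<1$, (2.10) implies

$$k_{j^*}\le k'+\sum_{j<j^*}\Big(1+\frac{a(M')^\delta}{\varepsilon_j}\Big).$$

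It therefore suffices to find such an $M'$ depending only on $a$ and $\delta$, with $k'$ depending only on $a,\delta,\kappa$ and satisfying $k'\le(1+o(1))\tau_\delta(\kappa)$.

Apply (2.6) with $D=\rho_k<1$ and use $\lambda_k\ge a\rho_k^\delta\ge\rho_k^3$. We get $\|d_k\|^2\le5/4$ and $E_k(E_k-1)\le\lambda_k$. Hence $E_k\le1+\sqrt{\lambda_k}$, and

$$f_{k+1}\le E_k+\tfrac54\le3+\sqrt a\,f_k^{\delta/2}. \tag{2.16}$$

*The case $\delta<2$.* Choose $M\ge1$ with $3+\sqrt a\,M^{\delta/2}\le M$, and put $g_k=\max\{1,f_k/M\}$. By (2.16), $g_{k+1}\le g_k^{\delta/2}$. Thus $f_k\le3M$ for all $k\ge\tau_\delta(\max\{\kappa,3\})$.

*The case $\delta=2$.* From $e_k^TF_k=E_k^2+2\lambda_k\|d_k\|^2$ we obtain

$$E_k\le f_k,\qquad2\lambda_k\|d_k\|^2\le f_k(f_k-E_k).$$

If $f_k\ge1/(2a)$, then $2\lambda_k\ge f_k$, and (2.7) gives $f_{k+1}\le f_k$. Otherwise (2.16) gives $f_{k+1}\le3+1/(2\sqrt a)$. So, with $M=4+1/(2\sqrt a)$, the inequality $f_k\le M$ persists once it holds.

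Suppose that $f_0,\dots,f_k>M$, where $k\ge1$. By (2.16), $E_i\ge\max\{2,f_{i+1}/2\}$ for $i<k$. Apply (2.6) successively with $z=z_0$ and $D=1$. This gives

$$\|x_i-z_0\|^2-\|x_{i+1}-z_0\|^2\ge\frac{E_i^2}{2\lambda_i}\ge\frac{f_{i+1}^2}{8af_i^2}\qquad(i<k).$$

The left sides sum to at most $1$. The inequality of arithmetic and geometric means yields

$$1\le f_k^2\le\kappa^2(8a/k)^k.$$

Hence $k\log(k/(8a))\le2\log\kappa$, which implies $k\le(1+o(1))\tau_2(\kappa)$. $\square$

## 3. The Method with an Unknown Lipschitz Constant

For $\delta=1$ we have $a=\alpha/L$, so Theorem 2.1 gives the radius $2c/L$ when $\alpha\ge L$. If $L$ is unknown, $\alpha$ can be adjusted during the iteration. We use the acceptance test of Nesterov's modified Gauss-Newton method [12]; see also [11, 17].

**Algorithm 3.1:**

*Step 1: Choose $x_0\in R^n$ and $\alpha_0>0$. Set $\alpha:=\alpha_0$ and $k:=0$.*

*Step 2: If $F_k=0$, stop.*

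*Step 3: Compute $d_k$ from (1.2) with $\mu_k=\alpha\|F_k\|$. If*

$$\|F(x_k+d_k)\|\le\|F_k+J_kd_k\|+\frac\alpha2\|d_k\|^2 \tag{3.1}$$

*fails, set $\alpha:=2\alpha$ and repeat Step 3.*

*Step 4: Set $x_{k+1}:=x_k+d_k$ and $k:=k+1$, and go to Step 2.*

The value of $\alpha$ may remain far below $L$ throughout the run. The full radius is obtained nevertheless.

**Theorem 3.1:** *Suppose that $J$ is $L$-Lipschitz on $R^n$, and that (1.3) holds at every $x$ with $\|F(x)\|<2c^2/L$. If $\operatorname{dist}(x_0,X^*)<2c/L$, then Algorithm 3.1 either stops at a solution or converges Q-quadratically to one. It doubles $\alpha$ at most $\max\{0,\lceil\log_2(L/\alpha_0)\rceil\}$ times.*

*Proof:* The test (3.1) holds whenever $\alpha\ge L$, which proves the last statement. The hypotheses imply Assumption 2.1 with $b=\infty$. We scale as in Sect. 2 and assume that the algorithm does not stop. With $\lambda_k=\mu_k/2$, an accepted step satisfies

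$$f_{k+1}\le E_k+\frac{\lambda_k}{f_k}\|d_k\|^2. \tag{3.2}$$

Suppose that $\rho_p\le D<1$. Let $z$ be a solution nearest to $x_p$, and put $\ell=D^{3/2}>D^2$. Consider an index $k$ with $\|x_k-z\|\le D$ and $f_k>\ell$. Multiply the first inequality of (2.6) by $\lambda_k/D^2\ge\lambda_k/f_k$ and add (3.2). We get

$$f_{k+1}+\frac{\lambda_k}{D^2}\big(\|x_{k+1}-z\|^2-\|x_k-z\|^2\big)\le2E_k-\frac{E_k^2}{D^2}\le D^2.$$

So either $f_{k+1}\le\ell$, or the squared distance to $z$ decreases by at least $D^2(\ell-D^2)/\lambda_k$. The numbers $\lambda_k$ are bounded while $x_k\in N(z,D)$. Hence there is $q\ge p$ with $f_q\le D^{3/2}$, and the error bound gives $\rho_q\le D^{3/2}$.

Repeating this argument shows that $\liminf\rho_k=0$. Choose an index after the last doubling at which $\rho_k<\omega$, where $\omega$ corresponds to the final value of $\alpha$. Theorem 2.1 applies from that iterate on. $\square$

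## 4. Sharpness of the Results

Fix $a>0$ and $\delta\in[1,2]$. Consider all systems and constants that satisfy Assumptions 2.1 and 2.2 with $b=\infty$ and with these values of $a$ and $\delta$. Let $\theta^*(a,\delta)$ be the supremum of the numbers $t$ such that, for all of them, the iteration converges to a solution whenever $\theta<t$. The optimal radius is then $(2c/L)\,\theta^*(a,\delta)$.

**Theorem 4.1:** *For every $\delta\in[1,2]$:*

*(a) $\omega\le\theta^*(a,\delta)\le1$. In particular, $\theta^*(a,\delta)=1$ for $a\ge1$.*

*(b) $\theta^*(a,\delta)=(1+o(1))\,(8a)^{1/(3-\delta)}$ as $a\to0$.*

*Consequently $\theta^*(a,\delta)/\omega$ is bounded over all $a>0$.*

*Proof:* (a) The lower bound is Theorem 2.1. For the upper bound take $F(x)=x^2-1$ on $R$. Here $L=2$ and

$$|F(x)|=(|x|+1)\operatorname{dist}(x,X^*),$$

so we may take $c=1$. The point $x_0=0$ has $\theta=1$ and $J(x_0)=0$. The iteration never leaves it, whatever positive parameters $\mu_k$ or step lengths are used.

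(b) *Lower bound.* Fix $\gamma\in(1,8)$ and $\xi\in(0,1)$ with $\xi^3>\gamma/8$. We claim that, for small $a$, the pair $(D,\xi D)$ is admissible whenever $0<D\le(\gamma a)^{1/(3-\delta)}$.

Let $\|x-z\|\le D$ and $\lambda\ge a(\xi D)^\delta$. Then $\lambda\ge\xi^2D^3/\gamma$. With $J=J(x)$ and $w$ as in the proof of Lemma 2.1,

$$d=(J^TJ+2\lambda I)^{-1}J^T\big(J(z-x)-w\big).$$

Since $\|(J^TJ+2\lambda I)^{-1}J^T\|\le1/\sqrt{8\lambda}$, it follows that

$$\|d\|\le D+\frac{D^2}{\sqrt{8\lambda}}\le D+\frac1\xi\sqrt{\frac{\gamma D}{8}}.$$

If $E\le2D^2$, then (2.7) gives

$$f(x^+)\le\Big(\frac{\gamma}{8\xi^2}+O(\sqrt D)\Big)D\le\xi D$$

for small $a$. If $E>2D^2$, then (2.6) gives the second alternative in (2.9) with $\varepsilon=2D^4$. This proves the claim.

Thus, if $\theta\le(\gamma a)^{1/(3-\delta)}$, finitely many applications of Lemma 2.3 produce an iterate with $\rho_k<\omega$. Theorem 2.1 applies from there on. Since $\gamma<8$ is arbitrary, the lower bound follows.

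*Upper bound.* We construct cycles of period two. For $x=(y,v)\in R^2$, put $u=y+v^2$ and

$$F(x)=\big(u,\ \chi(x)\,(u^2-\tfrac12uv^2)\big)^T,\qquad\chi(x)=\chi_0\big(\zeta\log(\|x\|/\zeta)\big),\quad\chi(0)=1.$$

Here $\zeta>0$ is small, and $\chi_0:R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

The solution set is the parabola $u=0$, and $\|F(x)\|\ge|u|\ge\operatorname{dist}(x,X^*)$. So we may take $c=1$.

The function $\chi$ equals $1$ near the origin and vanishes for $\|x\|\ge\zeta$. Its first and second derivatives are $O(\zeta/\|x\|)$ and $O(\zeta/\|x\|^2)$. The polynomial $u^2-\frac12uv^2$ equals $y^2$ plus terms of degree at least three. Hence, uniformly in $x$ and in unit vectors $h,h'$,

$$F''(x)[h,h']=\big(2h_2h_2',\ 2\chi(x)h_1h_1'\big)^T+O(\zeta).$$

So $J$ is Lipschitz on $R^2$ with a constant $L=2+O(\zeta)$.

Near the origin, with $g=2u-\frac12v^2$,

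$$J(x)=\begin{pmatrix}1&2v\\ g&2vg-uv\end{pmatrix}.$$

For $v>0$ and $d=(0,-2v)^T$, the vector $e=F(x)+J(x)d$ has the components

$$e^{(1)}=u-4v^2,\qquad e^{(2)}=u^2-\tfrac{13}{2}uv^2+2v^4.$$

This $d$ is the Levenberg-Marquardt step with parameter $\mu>0$ if and only if $J(x)^Te=-\mu d$, that is,

$$e^{(1)}+g\,e^{(2)}=0,\qquad\mu=-\tfrac12u\,e^{(2)}. \tag{4.1}$$

With $u=tv^2$, the first equation becomes

$$t-4+v^4\big(2t-\tfrac12\big)\big(t^2-\tfrac{13}2t+2\big)=0.$$

By the implicit function theorem it has a continuous solution $t(v)$ for small $v$, with $t(0)=4$. Along this solution, as $v\to0$, (4.1) gives $\mu=(1+o(1))u^3/4>0$, while $\|F(x)\|=(1+o(1))u$. Therefore

$$\alpha(v):=\frac{\mu}{\|F(x)\|^\delta}=(1+o(1))\frac{u^{3-\delta}}{4}$$

is continuous and positive and tends to zero. It takes every sufficiently small positive value.

For $\alpha=\alpha(v)$ the method maps $(y,v)$ to $(y,-v)$. Since $F$ is even in $v$, it also maps $(y,-v)$ back to $(y,v)$. For this nonconvergent sequence, $\theta\le Lu/2$ and $a=\frac\alpha2(2/L)^\delta$. Hence

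$$\theta^*(a,\delta)\le\big(1+O(\zeta)+o(1)\big)(8a)^{1/(3-\delta)}.$$

Letting $a\to0$ and then $\zeta\to0$ proves (b). The last assertion follows from (a) and (b). $\square$

Finally, we show that the leading term in Theorem 2.2 is attained, already by linear systems of growing dimension.

**Theorem 4.2:** *Fix $L,c,\alpha>0$, $\delta\in[1,2]$ and $\theta\in(0,\omega)$. For every integer $N\ge1$ there are a linear system in $R^{N+1}$ and a starting point with scaled distance $\theta$ such that Assumption 2.1 holds with $b=\infty$ and, under Assumption 2.2,*

$$\|F_k\|\ge2c^2/L\qquad(0\le k\le N).$$

*Their scaled initial residuals $\kappa_N$ satisfy $\kappa_N\to\infty$ and $\tau_\delta(\kappa_N)=(1+o(1))N$.*

*Proof:* In scaled units, put

$$\eta=\frac{\theta}{\sqrt{N+1}},\qquad M=\max\Big\{2,\frac{8}{a\eta^2}\Big\},\qquad r_0=2,\qquad r_{i+1}^\delta=Mr_i^2.$$

Then $r_{i+1}^2\ge2r_i^2$. Let $F(x)=\eta^{-1}\operatorname{diag}(r_0,\dots,r_N)\,x$ and $x_0=\eta(1,\dots,1)^T$. Assumption 2.1 holds, and $\rho_0=\theta$. Step $j$ multiplies the $i$-th component of the iterate by

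$$\frac{2\lambda_j}{2\lambda_j+r_i^2/\eta^2}\ge1-\frac{r_i^2}{2\lambda_j\eta^2}.$$

We claim that, for $k\le N$, the components of $x_k$ with index $i\le N-k$ are at least $\eta/2$. This is clear for $k=0$. Suppose that it holds for $0,\dots,k$, where $k<N$. For $j\le k$ we then have $f_j\ge r_{N-j}/2$, and so $\lambda_j\ge aMr_{N-j-1}^2/4$. For $i\le N-k-1$,

$$\sum_{j=0}^k\frac{r_i^2}{2\lambda_j\eta^2}\le\frac14\sum_{j=0}^k\frac{r_i^2}{r_{N-j-1}^2}\le\frac12.$$

The product of the first $k+1$ factors is therefore at least $1/2$, which proves the claim. In particular $f_k\ge r_0/2=1$ for $k\le N$.

It remains to estimate $\kappa_N$. We have $r_N\le\kappa_N\le\sqrt2\,r_N$ and $\log M=(1+o(1))\log N$. If $\delta=2$, then

$$\log r_N=\log2+\tfrac N2\log M.$$

If $\delta<2$, then

$$\log r_N=\Big(\frac2\delta\Big)^N\log2+\frac{(2/\delta)^N-1}{2-\delta}\log M.$$

In both cases (1.5) gives $\tau_\delta(\kappa_N)=(1+o(1))N$. $\square$

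Taken together, the results favor $\mu_k=\alpha\|F_k\|$ with $\alpha\ge L$. This choice has the optimal radius, needs no knowledge of $c$, and has the smallest leading term in (1.5). The exact value of $\theta^*(a,\delta)$ for a fixed $a<1$ is left open.
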